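# A Stitching Approach to Temporal Difference Learning with Fewer Samples than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse temporal difference methods such as Dantzig-LSTD are meant for problems with far fewer transitions $n$ than features $p$. We determine what can be learned in this regime when the features represent the dynamics but the value function need not be sparse. If the sampling distribution is known, the answer is a staircase with steps at $n=p^{1/2},p^{2/3},p^{3/4},\dots$ Between $p^{1-1/h}$ and $p^{1-1/(h+1)}$, the best constant in an on-policy oracle inequality is exactly $(1-\gamma^{2h})^{-1/2}$, and the minimax error on the normalized value of the policy tends to $\gamma^h$. Off-policy, the best constant has order $(1-\gamma^h)^{-1}$ for $h\ge2$. If the sampling distribution is unknown and there are $p$ states, the staircase is replaced by a single threshold at $p/\ln p$. The minimax error on the value of the policy then has order $n^{-1/2}+p/(n\ln p)$. In particular, a policy can be evaluated consistently from data that miss almost every state.

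## 1. Introduction

Policy evaluation is the problem of estimating the value function of a fixed policy from sampled transitions. With a linear architecture, a natural way to avoid approximation error is to use a very rich set of features. The number of features $p$ may then be much larger than the number of samples $n$, and LSTD (Bradtke & Barto, 1996) is no longer well defined.

LASSO-TD (Kolter & Ng, 2009) and Dantzig-LSTD (D-LSTD; Geist et al., 2012) address this case by $\ell_1$-regularization. Geist et al. show that D-LSTD solves the LSTD equations up to an error of order $\|\theta^*\|_1\sqrt{\ln p/n}$, where $\theta^*$ is the exact solution. They then assume that the features represent the dynamics, and ask how well the true value function is estimated and whether a stronger dependence on $p$ is unavoidable. They also note that no empirical risk is available for cross-validation.

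Their bound needs the whole of $\theta^*$ to have a small $\ell_1$-norm. In an orthonormal basis, a small dense remainder already makes this norm of order $\sqrt p$. In regression such a remainder is harmless: with $n\gg\ln p$ samples one does as well as the best predictor in an $\ell_1$-ball. Temporal difference methods instead inflate the approximation error by $(1-\gamma^2)^{-1/2}$ on-policy. This factor is essentially unavoidable when the ambient dimension is huge, and it disappears when $n$ is well above $p$. The regime for which sparse methods were designed lies between these two extremes.

This paper describes that regime. We introduce Stitched TD (Sec. 3), which composes $h$ nearly unbiased Bellman backups. Its iterates can be arbitrarily far from the value function in norm, but their linear functionals are accurate once $n\gg p^{1-1/h}$. No algorithm improves on it until $n$ reaches $p^{1-1/(h+1)}$ (Theorem 3). Sec. 4 treats an unknown sampling distribution. It gives the minimax rate of tabular policy evaluation for all $n$ and $p$ (Theorem 5), and the sample size at which cross-validation becomes possible (Theorem 6). The lower bounds are proved in Sec. 5.

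## 2. LSTD and Related Work

A Markov reward process (MRP) has a finite state space $S$, a transition matrix $P$, a reward vector $R$ and a discount factor $\gamma\in(0,1)$. Action-value functions are covered by taking state–action pairs as states. We normalize $\|R\|_\infty\le1-\gamma$. The Bellman operator $Tu=R+\gamma Pu$ then preserves $[-1,1]^S$, which contains its fixed point $V$.

The data are $n$ independent transitions $(s_i,r_i,s_i')$, with $s_i\sim\mu$, $r_i=R(s_i)$ and $s_i'\sim P(s_i,\cdot)$. The distribution $\mu$ is positive, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Measures are row vectors.

A distribution $\nu$ is *$C$-covered* if $\nu P^j\le C\mu$ for all $j\ge0$. The data are on-policy exactly when $\mu$ is $1$-covered. If $\mu$ is $C$-covered, Jensen's inequality gives $\|P^j\|\le\sqrt C$.

### 2.1. LSTD and Two Measures of Performance

The matrix $\Phi$ has at most $p$ linearly independent columns $\phi_i$, with $\|\phi_i\|_\infty\le1$, and rows $\phi(s)^\top$. Let $D_\mu=\operatorname{diag}(\mu)$, $M=\Phi^\top D_\mu\Phi$ and $\Pi=\Phi M^{-1}\Phi^\top D_\mu$. LSTD estimates the fixed point $\Phi\theta^*$ of $\Pi T$. We adopt the high-dimensional assumption of Geist et al. (2012, Sec. 4.1):

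$$\Pi P=P,\qquad \Pi R=R. \tag{1}$$

It implies $V=\Phi\theta^*$. It holds for every MRP in the *tabular* case, where the features form a basis of $\mathbb R^S$ and so $|S|\le p$.

An estimator knows $S$, $\Phi$, $\gamma$ and the constants below, but neither $P$ nor $R$. We always specify whether it knows $\mu$. Asymptotic statements refer to $p\to\infty$ with $n=n(p)$, and $a\ll b$ means $a/b\to0$.

**The value function.** Fix $B\ge1$, and let

$$\mathcal F=\{\Phi\theta:\|\theta\|_1\le B\},\qquad e_{\mathcal F}=\min_{f\in\mathcal F}\|f-V\|.$$

The *optimal factor* $\alpha^*$ is the infimum of the $\alpha\ge0$ for which some estimator satisfies

$$\mathbb E\|\hat V-V\|^2\le\alpha^2e_{\mathcal F}^2+o(1),$$

uniformly over problems in which (1) holds and $\mu$ is $C$-covered. The estimate need not lie in $\mathcal F$.

**The value of the policy.** Given a known initial distribution $\nu$, let $J=\nu V$. We write $\mathcal E^*(n,p)$ for the minimax root mean squared error on $J$, over problems in which (1) holds and $\nu$ is $C$-covered.

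### 2.2. Related Work

The factor $(1-\gamma^2)^{-1/2}$ goes back to Tsitsiklis & Van Roy (1997; 1999). Ghavamzadeh et al. (2011) give on-policy oracle inequalities for LASSO-TD. Hao et al. (2021) and Zhao et al. (2026) study off-policy evaluation under sparsity assumptions on the model or on the value function. We make no such assumption.

The closest work is that of Mou et al. (2023). They show that the classical factor is optimal up to constants when the ambient dimension is at least of order $n^2$. For abstract linear equations, they also give a weaker lower bound in dimension about $n^{1+1/q}$, which loses a factor polynomial in $q$. Amortila et al. (2023) study optimal off-policy factors, and Foster et al. (2022) show that coverage and realizability alone do not remove the dependence on the number of states. To our knowledge, neither the optimal factor for $\sqrt p\ll n\ll p$ nor an algorithm improving on the classical one in that range was known.

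For the value of the policy, plug-in and least-squares estimators have a dimension-free leading term (Duan et al., 2020; Yin & Wang, 2020; Amortila et al., 2026). In the worst case, those guarantees require $n$ to be at least of order $p$.

Several of our tools come from elsewhere.

- Fonteneau et al. (2010) assemble artificial trajectories from transitions under Lipschitz assumptions.
- Products of independent unbiased estimates underlie the work of Robins et al. (2008) and Kong & Valiant (2018).
- The logarithmic gain of Sec. 4 originates in estimating the unseen (Valiant & Valiant, 2011). We use the Chebyshev weights and moment-matching method of Wu & Yang (2019).
- For one-step problems, Ma et al. (2022) apply such weights to bandits, and Zeng et al. (2024) prove a lower bound of the form in Theorem 5 for treatment effects.

| Sample size | $\alpha^*$, $\mu$ known | $\mathcal E^*$, $\mu$ known | $\alpha^*$, $\mu$ unknown | $\mathcal E^*$, $\mu$ unknown |
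|---|---|---|---|---|
| $p^{1-\frac1h}\ln p\ll n\ll p^{1-\frac1{h+1}}$ | $(1-\gamma^{2h})^{-1/2}$ | $\to\gamma^h$ | $(1-\gamma^2)^{-1/2}$ | $\asymp1$ |
| $n\gg p/\ln p$ | $\le1$ | $\to0$ | $\le1$ | $\asymp\frac1{\sqrt n}+\frac p{n\ln p}$ |

*Table 1. Summary of the results. The factors are on-policy, the entries for $\mathcal E^*$ take $C$ to be a large enough constant, and the last two columns concern the tabular case.*

## 3. Stitched TD

In this section $\mu$ is known, as it is when the user chooses where to sample. Let $k(s,t)=\phi(s)^\top M^{-1}\phi(t)$ be the kernel of $\Pi$. It satisfies

$$\sum_t\mu(t)k(s,t)^2=k(s,s),\qquad\sum_s\mu(s)k(s,s)\le p.$$

For $\eta\in(0,1]$, let $w(s)=\mathbf 1\{k(s,s)\le p/\eta\}$, so that $\mu(w=0)\le\eta$. A batch of $m$ transitions defines the backup

$$\hat Tu(s)=\frac{w(s)}m\sum_{i=1}^mk(s,s_i)\,y_i,\qquad y_i=r_i+\gamma u(s_i').$$

A *run of length $h$ from $f$* uses $h$ independent batches to compute

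$$u_h=f,\qquad u_j=\hat T_ju_{j+1}\quad(j=h-1,\dots,0). \tag{2}$$

The value of the policy is estimated by $\hat J=\nu u_0$, with $f=0$.

For the value function, put $\phi_0=0$ and $a(\theta)=(1-\sum_i\theta_i,\theta)$. Since $T$ is affine, $T^h\Phi\theta=\sum_{l\ge0}a_l(\theta)T^h\phi_l$. Moreover $\|a(\theta)\|_1\le3B$ when $\|\theta\|_1\le B$. The algorithm has two forms. In both, each matrix entry is estimated by the median of $q=\lceil8\ln((p+1)^2/\delta)\rceil$ independent repetitions. All entries share the same batches, so $qhm$ transitions suffice.

**Fixed-point form.** Estimate $Z_{il}=\langle\phi_i,T^h\phi_l\rangle$, for $i\ge1$ and $l\ge0$, by $\langle\phi_i,u_0\rangle$ for a run from $\phi_l$. Starting at $\theta_0=0$, solve the constrained LASSO problems

$$\theta_{t+1}\in\operatorname*{argmin}_{\|\theta\|_1\le B}\ \theta^\top M\theta-2\theta^\top\hat Za(\theta_t). \tag{3}$$

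**Residual form** ($h\ge2$). Let $h'=\lfloor h/2\rfloor$ and $d_i=\phi_i-T^{h'}\phi_i$ for $i\ge0$. Two independent runs of length $h'$ give estimates $\hat d_i$ and $\hat d_l'$. Estimate $G_{il}=\langle d_i,d_l\rangle$ by $\langle\hat d_i,\hat d_l'\rangle$, and let $\hat G$ be a positive semidefinite matrix closest to the matrix of medians in the entrywise maximum norm. Return a minimizer $\hat\theta$ of $a(\theta)^\top\hat Ga(\theta)$ over $\|\theta\|_1\le B$.

All these optimization problems are convex.

### 3.1. A Finite Sample Analysis

Define

$$\Gamma=1+\frac p{\eta m},\qquad\varepsilon=Ch\eta+\sqrt{\frac{Ch\,\Gamma^{h-1}}m}.$$

**Lemma 1.** *Let $\|f\|_\infty\le1$, let $\nu$ be $C$-covered, and let $\zeta$ be a signed measure with $|\zeta|\le\nu$. The run (2) satisfies*

$$|\mathbb E\,\zeta u_0-\zeta T^hf|\le Ch\eta,\qquad\operatorname{Var}(\zeta u_0)\le\frac{Ch\Gamma^{h-1}}m,\qquad\max_s\mathbb E\,u_0(s)^2\le\Gamma^h.$$

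*If $\mu$ is $C$-covered, then also $\operatorname{Var}\langle g,u_0\rangle\le\|g\|^2Ch\Gamma^{h-1}/m$ for every $g$.*

*Proof.* Let $W_j=\operatorname{diag}(w)$; the index will be useful in Sec. 4. By (1), $\mathbb E[u_j\mid u_{j+1}]=W_jTu_{j+1}$. Hence $\xi_j=u_j-W_jTu_{j+1}$ is centered given the batches of index larger than $j$. We have

$$u_j-T^{h-j}f=\xi_j+\gamma W_jP(u_{j+1}-T^{h-j-1}f)-(I-W_j)T^{h-j}f.$$

Set $\zeta_0=\zeta$ and $\zeta_{j+1}=\zeta_jW_jP$. These measures are deterministic, and $|\zeta_j|\le\nu P^j\le C\mu$. Unrolling the recursion gives

$$\zeta(u_0-T^hf)=\sum_{j<h}\gamma^j\zeta_j\xi_j-\sum_{j<h}\gamma^j\zeta_j(I-W_j)T^{h-j}f. \tag{4}$$

The first sum has centered, uncorrelated terms. The second is deterministic and at most $Ch\eta$ in absolute value. This proves the bound on the bias.

Let $v_j=\max\{1,\max_s\mathbb Eu_j(s)^2\}$. By convexity, a target $y$ in batch $j$ satisfies

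$$y^2\le1-\gamma+\gamma u_{j+1}(s')^2. \tag{5}$$

Since $u_{j+1}$ is independent of that batch, $\mathbb E[y^2\mid s,s']\le v_{j+1}$. Splitting the second moment of $u_j(s)$ into its conditional mean and variance yields

$$\mathbb Eu_j(s)^2\le v_{j+1}+\frac{w(s)k(s,s)}m\,v_{j+1}\le\Gamma v_{j+1}.$$

Thus $v_j\le\Gamma^{h-j}$.

Next, $\zeta_ju_j=\frac1m\sum_i(\Pi g_j)(s_i)y_i$, where $g_j(s)=w(s)\zeta_j(s)/\mu(s)$. Therefore

$$\mathbb E(\zeta_j\xi_j)^2\le\|g_j\|^2\,\Gamma^{h-1}/m.$$

Since $|g_j|\le C$ and $\mu|g_j|\le1$, we have $\|g_j\|^2\le C$, which proves the variance bound. For the last claim, take $\zeta=g\mu$ in (4). Then $|g_j|\le(P^j)^*|g|$, where the adjoint is taken in $L^2(\mu)$, so $\|g_j\|^2\le C\|g\|^2$. □

For $m\le p$, each backup may multiply the mean square of the iterate by about $p/m$. A linear functional averages this noise, and its variance is only about $p^{h-1}/m^h$. This is the origin of the thresholds $p^{1-1/h}$.

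**Theorem 2.** *Assume (1).*

*(a) If $\nu$ is $C$-covered, then $(\mathbb E(\hat J-J)^2)^{1/2}\le\gamma^h+\varepsilon$.*

*(b) If $\mu$ is $C$-covered and $\kappa=\sqrt C\gamma^h<1$, then with probability at least $1-\delta$, for all $t$,*

$$\|\Phi\theta_t-V\|\le\frac{e_{\mathcal F}}{\sqrt{1-\kappa^2}}+\frac{6B\sqrt\varepsilon}{1-\kappa}+B\kappa^t.$$

*(c) If $\mu$ is $C$-covered and $h\ge2$, then with probability at least $1-\delta$,*

$$\|\Phi\hat\theta-V\|\le\frac{6Ce_{\mathcal F}+36B\sqrt{C\varepsilon}}{1-\gamma^h}.$$

*Proof.* Part (a) follows from Lemma 1 and $\|T^h0-V\|_\infty\le\gamma^h$.

For the other parts, an estimate with root mean squared error at most $e$ is within $2e$ of its target with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are then within $2e$ with probability at least $1-\delta$.

(b) By Lemma 1, the entries of $\hat Z$ are accurate to $2\varepsilon$. For later use, we allow the same error on the entries of $M$. Up to an additive constant, the objective in (3) is then within $14B^2\varepsilon$ of $\|\Phi\theta-T^h\Phi\theta_t\|^2$. Let $\Pi_{\mathcal F}$ be the projection onto the convex set $\mathcal F$. The Pythagorean inequality gives

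$$\|\Phi\theta_{t+1}-\Pi_{\mathcal F}T^h\Phi\theta_t\|^2\le28B^2\varepsilon.$$

The map $\Pi_{\mathcal F}T^h$ is a $\kappa$-contraction. Its fixed point $f^\dagger$ therefore satisfies

$$\|\Phi\theta_t-f^\dagger\|\le B\kappa^t+6B\sqrt\varepsilon/(1-\kappa).$$

Put $x=f^\dagger-V$ and $d=f^\dagger-T^hf^\dagger=x-\gamma^hP^hx$. Optimality of the projection gives $\langle d,f^\dagger-f\rangle\le0$ for all $f\in\mathcal F$, so $\langle d,x\rangle\le\|d\|e_{\mathcal F}$. Expanding $\|x-d\|^2\le\kappa^2\|x\|^2$, we obtain

$$(1-\kappa^2)\|x\|^2\le2\|d\|e_{\mathcal F}-\|d\|^2\le e_{\mathcal F}^2.$$

(c) Let $\bar d_i=\mathbb E\hat d_i$. Both $d_i$ and $\bar d_i$ are bounded by $2$, and Lemma 1 gives $\mu|\bar d_i-d_i|\le Ch'\eta$. So the bias of $\langle\hat d_i,\hat d_l'\rangle$ is at most $2Ch\eta$. Its centered part is

$$\langle\hat d_i-\bar d_i,\hat d_l'\rangle+\langle\bar d_i,\hat d_l'-\bar d_l\rangle.$$

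The two terms are uncorrelated. We have $\mathbb E\|\hat d_l'\|^2\le4\Gamma^{h'}$, so the last claim of Lemma 1 bounds the variance of each by $4Ch'\Gamma^{2h'-1}/m$. The root mean squared error is thus at most $2\varepsilon$.

The medians are accurate to $4\varepsilon$, and $\hat G$ is accurate to $8\varepsilon$ because $G$ is positive semidefinite. The objective is therefore within $72B^2\varepsilon$ of

$$a(\theta)^\top Ga(\theta)=\|(I-\gamma^{h'}P^{h'})(\Phi\theta-V)\|^2.$$

The operator $I-\gamma^{h'}P^{h'}$ has norm at most $2\sqrt C$, and its inverse has norm at most $\sqrt C/(1-\gamma^{h'})$. Hence

$$\|\Phi\hat\theta-V\|\le\frac{\sqrt C}{1-\gamma^{h'}}\left(2\sqrt Ce_{\mathcal F}+12B\sqrt\varepsilon\right).$$

Finally, $h\le3h'$ implies $1-\gamma^h\le3(1-\gamma^{h'})$. □

These bounds involve neither $\|\theta^*\|_1$ nor the conditioning of the features.

### 3.2. Comparison to Other Algorithms

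The next result compares Stitched TD with all estimators, whatever their computational cost.

**Theorem 3.** *Let $\mu$ be known. Fix $\gamma$, $B$, $C$ and an integer $h\ge1$, and suppose that*

$$p^{1-1/h}\ln p\ll n\ll p^{1-1/(h+1)}.$$

*(a) If $C\ge2h+2$, then $\mathcal E^*(n,p)\to\gamma^h$.*

*(b) If $C=1$, then $\alpha^*=(1-\gamma^{2h})^{-1/2}$.*

*(c) If $C\ge2$ and $h\ge2$, then $\dfrac1{4(1-\gamma^h)}\le\alpha^*\le\dfrac{6C}{1-\gamma^h}$.*

*Proof.* Take $\delta=1/p$ and $m=\lfloor n/(qh)\rfloor\gg p^{1-1/h}$. If $\eta\to0$ slowly enough, then $\varepsilon\to0$. The upper bounds follow from Theorem 2 with $t\to\infty$. The estimates of $V$ are bounded by $B$, so the failure event contributes $o(1)$. The lower bounds are proved in Sec. 5.1. □

The factor in (b) is the classical one for $h$-step temporal differences. In this sense, isolated transitions are worth trajectories of length about $\ln p/\ln(p/n)$, and no more. The usual one-step factor is optimal below $\sqrt p$ samples and suboptimal above $\sqrt p\ln p$. The factor $1$ of regression requires $n=p^{1-o(1)}$.

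## 4. Unknown Sampling Distribution

We now remove the knowledge of $\mu$ and consider the tabular case.

### 4.1. From the Counts to the Value

When $n\ll p$, most states are never visited. We compensate by giving signed weights to the rarely visited ones.

**Lemma 4.** *For every odd $K\ge1$ there are weights $c(0),c(1),\dots$ such that $c(0)=0$, $c(i)=1$ for $i\ge K$, and $|c(i)|,|c(i)-1|\le e^{K-1}$ for all $i$. For $N\sim\mathrm{Poisson}(\lambda)$, they satisfy*

$$0\le1-\mathbb Ec(N)\le\min\{1,4/(K\lambda)\}.$$

*Proof.* Let $\mathsf C_K$ be the Chebyshev polynomial of degree $K$, and set

$$Q(\lambda)=\frac2{K\lambda}\Big(1-\mathsf C_K\big(1-\tfrac\lambda{2K}\big)\Big),\qquad c(i)=1-Q^{(i)}(0).$$

The polynomial $Q$ has degree $K-1$ and $Q(0)=1$, and $1-\mathbb Ec(N)=e^{-\lambda}Q(\lambda)$.

For $\lambda=4K\sin^2\vartheta$ we have $Q(\lambda)=\sin^2(K\vartheta)/(K\sin\vartheta)^2$, which lies between $0$ and $\min\{1,4/(K\lambda)\}$. For $\lambda>4K$, since $K$ is odd,

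$$1\le-\mathsf C_K\big(1-\tfrac\lambda{2K}\big)\le(\lambda/K)^K\le e^\lambda.$$

So in this range $0\le e^{-\lambda}Q(\lambda)\le4/(K\lambda)\le1$.

Finally, $\mathsf C_K^{(i)}(1)=\prod_{l=0}^{i-1}\frac{K^2-l^2}{2l+1}\le K^{2i}/i!$. This gives $|Q^{(i)}(0)|\le(K/2)^i/i!\le e^{K/2}$, and $1+e^{K/2}\le e^{K-1}$ for $K\ge3$. For $K=1$, $c(i)=\mathbf 1\{i\ge1\}$. □

**Theorem 5.** *In the tabular case with $\mu$ unknown, fix $\gamma$ and $C\ge4$. For all $n\ge1$ and $p\ge2$,*

$$\mathcal E^*(n,p)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac p{n\ln p}\Big\},$$

*with constants depending only on $\gamma$ and $C$.*

*Proof.* The lower bound is proved in Sec. 5.2. The estimate $0$ has error at most $1$, so it remains to attain the second expression.

*The estimator.* Choose $h$ with $\gamma^h\le n^{-1/2}$. For $0\le j<h$, give batch $j$ an independent Poisson size with mean $m_j=n/(4(j+1)^2)$. The total exceeds $n$ with probability at most $2/n$, in which case we return $0$. This adds at most $2/n$ to the mean squared error, so we may analyze the Poisson batches without the restriction.

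Let $K_j$ be the least odd integer that is at least $\ln p/(32(j+1)^2)$, and let $c_j$ be the corresponding weights. Since $K_j-1\le\ln p/(16(j+1)^2)$, we have

$$\prod_je^{K_j-1}\le p^{1/8}. \tag{6}$$

Let $N_s\sim\mathrm{Poisson}(\lambda)$, with $\lambda=m_j\mu(s)$, count the transitions of batch $j$ that start at $s$. Define $\hat T_ju(s)$ as $c_j(N_s)$ times the average of $y=r+\gamma u(s')$ over these transitions, and as $0$ if there are none. Run (2) from $f=0$ and return $\nu u_0$. By (6), $|u_j|\le p^{1/8}$.

*Bias.* Identity (4) holds with $\zeta=\nu$ and $W_j=\operatorname{diag}(\mathbb Ec_j(N_s))$. The entries of $W_j$ lie in $[0,1]$, so again $|\zeta_j|\le\nu P^j\le C\mu$. By Lemma 4, the second sum in (4) is at most

$$\sum_j\gamma^j\frac{4Cp}{K_jm_j}\le\frac{512\,Cp}{n\ln p}\sum_j\gamma^j(j+1)^4=O\Big(\frac p{n\ln p}\Big). \tag{7}$$

*Variance.* Let $Y_j(s)=\mathbb E[y^2\mid s]$ in batch $j$, where the expectation includes $u_{j+1}$. By (6), $e^{2(K_j-1)}Y_j\le p^{1/4}$. A Poisson variable satisfies $\mathbb E\frac1{N+1}\le\lambda^{-1}$ and $\mathbb E\frac1{(N+1)(N+2)}\le\lambda^{-2}$. Hence

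$$\mathbb E\frac{\mathbf 1\{N\ge1\}}N\le\frac2\lambda,\qquad\Pr(N<K)\le\min\Big\{\frac K\lambda,\frac{2K^2}{\lambda^2}\Big\}.$$

Given $u_{j+1}$, the second moment of $u_j(s)$ is at most $\mathbb Ec_j(N_s)^2\,\mathbb Ey^2$, and its variance equals

$$\operatorname{Var}(c_j(N_s))\,(\mathbb Ey)^2+\mathbb E\big[c_j(N_s)^2/N_s;\,N_s\ge1\big]\operatorname{Var}(y).$$

Since $c_j(N_s)=1$ unless $N_s<K_j$, we obtain

$$\mathbb Eu_j(s)^2\le Y_j(s)+\frac{p^{1/4}K_j}\lambda,\qquad\mathbb E\xi_j(s)^2\le\frac{2Y_j(s)}\lambda+\frac{2p^{1/4}K_j^2}{\lambda^2}. \tag{8}$$

Put $A_j=\nu P^jY_j$. Then $A_{h-1}\le1$, and (5) and (8) give

$$A_j\le1-\gamma+\gamma A_{j+1}+Cp^{5/4}K_0/m_{j+1}.$$

It follows that $A_j\le1+O((j+1)^2p^{5/4}\ln p/n)$. Given $u_{j+1}$, the coordinates of $\xi_j$ are independent and centered. So, by (8),

$$\mathbb E(\zeta_j\xi_j)^2\le\frac{2CA_j}{m_j}+\frac{2C^2p^{5/4}K_0^2}{m_j^2}.$$

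Summing with weights $\gamma^{2j}$ gives a variance of $O(1/n+p^{5/4}\ln^2p/n^2)$. The second term is $O(p^2/(n\ln p)^2)$. □

### 4.2. Cross Validation

To compare candidate value functions $f$ by their true error, one needs $\|f\|^2-2\langle f,V\rangle$. The next proof estimates this criterion uniformly over $\mathcal F$ when $n\gg p/\ln p$. Sec. 5.2 shows that for $n\ll p/\ln p$ one cannot even rank two fixed candidates whose errors differ by a constant.

**Theorem 6.** *In the tabular case with $\mu$ unknown, fix $\gamma$, $B$ and $C$.*

*(a) If $C=1$ and $\ln p\ll n\ll p/\ln p$, then $\alpha^*=(1-\gamma^2)^{-1/2}$.*

*(b) If $n\gg p/\ln p$, then $\alpha^*\le1$.*

*Proof.* (a) For $h=1$, the entries of $M$ and $Z$ are expectations of bounded functions of one transition. Their empirical means are uniformly accurate to $O(\sqrt{\ln p/n})$ with probability $1-o(1)$. The proof of Theorem 2(b) then gives the upper bound for (3), which is here a constrained form of LASSO-TD. The lower bound is proved in Sec. 5.2.

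(b) Fix $h$ and compute $u_0$ as in Theorem 5 from half of the data. Apply (4) with $\zeta=\phi_i\mu$. By (7), the bias is $o(1)$ uniformly in $i$. Split each term $\zeta_j\xi_j$ into two parts.

- On the states with $\mu(s)\le p^{-1/2}$, we have $\sum_s\zeta_j(s)^2\le C^2p^{-1/2}$ and $|\xi_j|\le2p^{1/8}$. Hoeffding's inequality, applied given $u_{j+1}$, bounds this part by $O(p^{-1/8}\sqrt{\ln p})$ for all $i$, with probability $1-o(1)$.
- The other states contribute at most $C\sum_s\mu(s)|\xi_j(s)|$, whatever $i$ is. There $\lambda\gg\sqrt p/\ln p$, so the expectation of this sum is $o(1)$ by (8).

Now average $\phi_iu_0$ and $\phi_i\phi_l$ over the other half of the data. Since $|u_0|\le p^{1/8}$, Hoeffding's inequality applies again. With probability $1-o(1)$, we obtain every $\langle\phi_i,V\rangle$ up to $\gamma^h+o(1)$ and every entry of $M$ up to $o(1)$. Minimizing the resulting estimate of $\|f\|^2-2\langle f,V\rangle$ over $\mathcal F$ gives

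$$\mathbb E\|\hat V-V\|^2\le e_{\mathcal F}^2+4B\gamma^h+o(1).$$

Let $h\to\infty$ slowly. □

## 5. Two Hard Chains

Both constructions are tabular, so (1) holds. We specify at most one feature $\phi_1$ and complete it to any fixed basis bounded by $1$. Expectations include a random draw of the MRP, so the bounds also hold in the worst case.

### 5.1. A Masked Chain

This section proves the lower bounds of Theorem 3. Fix $L\ge h+1$ and let $X=\lfloor p/(2L)\rfloor$. A state $(j,x,\tau)$ consists of a layer $j\in\{0,\dots,L-1\}$, a column $x\in\{1,\dots,X\}$ and a label $\tau=\pm1$. The distribution $\mu$ is uniform.

Draw independent fair signs $\omega$ and $\chi_{j,x}$ for $j<h$, and set $\chi_{j,x}=1$ for $j\ge h$. The *hidden sign* of a state is $\sigma=\tau\chi_{j,x}$. From layer $j\ge1$, the chain moves to layer $j-1$ and keeps $x$ and $\sigma$. The reward is $(1-\gamma)\omega\sigma$ in layer $0$ and zero elsewhere. We use three rules for leaving layer $0$.

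| Rule | $L$ | Move from layer $0$ | Value function |
|---|---|---|---|
| (a) | $h+1$ | stay | $\omega\sigma\gamma^j$ |
| (b) | arbitrary | to $(L-1,x,\pm1)$ uniformly | $(1-\gamma)\omega\sigma\gamma^j$ |
| (c) | $h+1$ | to $(h,x,+1)$ | $(1-\gamma)\omega(\sigma+D)\gamma^j$ |

Here $D=\gamma^{h+1}/(1-\gamma^{h+1})$.

**Indistinguishability.** A transition that starts in the cell $(j,x)$ reveals $\chi_{j,x}\chi_{j-1,x}$ if $1\le j\le h$, and $\omega\chi_{0,x}$ if $j=0$. The data depend on the signs in no other way.

Let $E$ be the event that every column $x$ has a cell $(j,x)$, with $j\le h$, in which no transition starts. Let $j(x)$ be the least such $j$. The event $E$ depends only on the starting states, which are independent of the signs, and

$$\Pr(E^c)\le X(2n/|S|)^{h+1}=o(1).$$

On $E$, flip $\omega$ and every $\chi_{j,x}$ with $j<j(x)$. Given the starting states, this involution preserves the law of the signs and leaves the data unchanged. It changes $V$ into $-V$ in all layers $j\ge h$ and in all columns with $j(x)=0$. For a given column, the cell $(0,x)$ is sampled with probability at most $2n/|S|=o(1)$. Since $\frac12[(v-V(s))^2+(v+V(s))^2]\ge V(s)^2$ for all $v$, every estimator satisfies

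$$\mathbb E\|\hat V-V\|^2\ge(1-o(1))\|V\|^2, \tag{9}$$

where $\|V\|$ does not depend on the signs.

**Part (a).** Use rule (a), with $\nu$ uniform on the states $(h,x,+1)$. Then $\nu$ is $(2h+2)$-covered and $J=\omega\gamma^h$. The involution negates $J$, so $\mathbb E(\hat J-J)^2\ge\Pr(E)\gamma^{2h}$.

**Part (b).** Under rule (b), $\mu$ is stationary. Take $\phi_1=(1-\gamma)\tau\gamma^j\mathbf 1\{j\ge h\}$. The function $\omega\phi_1\in\mathcal F$ agrees with $V$ in the layers $j\ge h$, so

$$\frac{\|V\|^2}{e_{\mathcal F}^2}\ge\frac{\sum_{j<L}\gamma^{2j}}{\sum_{j<h}\gamma^{2j}}=\frac{1-\gamma^{2L}}{1-\gamma^{2h}}.$$

Since $\|V\|$ does not depend on $p$, (9) shows that $(\alpha^*)^2$ is at least this ratio. Let $L\to\infty$.

The difficulty does not come from ill-conditioned features. If $L$ and $X$ are taken to be powers of two, we may use the orthonormal Walsh basis instead. In that basis, the function $\phi_1$ above has at most $L$ nonzero coefficients, with $\ell_1$-norm at most $\sqrt L\|\phi_1\|\le1$.

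**Part (c).** Under rule (c), the cells are permuted cyclically and each has two states, so $\mu$ is $2$-covered. Take $\phi_1=1$, and let $\bar a\ge\gamma^{2h}$ be the average of $\gamma^{2j}$ over $0\le j\le h$. Then

$$\|V\|^2=(1-\gamma)^2(1+D^2)\bar a.$$

The numbers $D\gamma^j$ lie in an interval of length at most $\gamma^h$, so their variance is at most $\bar a/4$. Approximating $V$ by its mean gives $e_{\mathcal F}^2\le\frac54(1-\gamma)^2\bar a$. By (9),

$$(\alpha^*)^2\ge\frac45(1+D^2)\ge\frac25(1+D)^2=\frac2{5(1-\gamma^{h+1})^2}\ge\frac1{10(1-\gamma^h)^2}.\qquad\square$$

### 5.2. A Chain with Decoys

This section proves the lower bounds of Theorems 5 and 6. One masked layer now suffices. We add decoy columns that have little total mass, but are visited often enough to cancel the information carried by repeated visits.

**The weights.** Fix $L\ge2$ and $0<\delta\le1/30$. Let $X=\lfloor p/4\rfloor$ and $K=\lceil2\log_2p\rceil$. Define the nodes

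$$t_0=\frac\delta{12K},\qquad t_i=\frac{i^2}{12K}\quad(1\le i\le K),$$

and let $\rho_i=\prod_{l\ne i}t_l/(t_l-t_i)$ be their Lagrange weights at $0$. Then $\sum_i\rho_it_i^l=\mathbf 1\{l=0\}$ for $0\le l\le K$. For $i\ge1$,

$$|\rho_i|=\frac\delta{i^2-\delta}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac{4\delta}{i^2}.$$

Hence $\sum_{i\ge1}|\rho_i|\le7\delta$ and $1\le\sum_{i\ge0}|\rho_i|\le1+14\delta$.

Draw a fair sign $\omega$. For each column $x\le X$, independently draw a fair sign $\chi_x$ and a type $i$ with probability proportional to $|\rho_i|/t_i$. Set $\lambda_x=t_i$ and $z_x=\omega\operatorname{sign}\rho_i$. By construction,

$$\mathbb E[z_x\lambda_x^l\mid\omega]=0\qquad(2\le l\le K+1). \tag{10}$$

Let $\pi_x=\lambda_x/\sum_{x'}\lambda_{x'}$ and $\bar z=\sum_x\pi_xz_x$. We have $\mathbb E[\omega z_x\lambda_x]/\mathbb E\lambda_x=1/\sum_i|\rho_i|$, and type $0$ contributes a fraction $|\rho_0|/\sum_i|\rho_i|$ of $\mathbb E\lambda_x$. Since $t_K/(Xt_0)\to0$, Chebyshev's inequality shows that, with probability $1-o(1)$,

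$$\omega\bar z\ge1-15\delta,\qquad\pi(\text{columns of type }0)\ge1-8\delta. \tag{11}$$

**The chain.** The states are $(j,\tau)$ for $1\le j<L$ and $(0,x,\tau)$, with $\tau=\pm1$. For large $p$ there are fewer than $p$ of them. The dynamics are as follows.

- From $(j,\tau)$ with $j\ge2$, move to $(j-1,\tau)$.
- From $(1,\tau)$, move to $(0,x,\tau\chi_x)$ with probability $\pi_x$.
- At $(0,x,\tau)$, receive $(1-\gamma)\tau\chi_xz_x$ and move to $(L-1,\pm1)$ uniformly.

All other rewards are zero. We take for $\mu$ the stationary distribution, under which the layer and the label are uniform and the column has law $\pi$. The value function is

$$V(j,\tau)=(1-\gamma)\gamma^j\tau\bar z,\qquad V(0,x,\tau)=(1-\gamma)\tau\chi_xz_x.$$

**Lemma 7.** *Let $n_0=\lfloor Xt_0/2\rfloor\asymp p/\ln p$. For $n\le n_0$, the laws of the data given $\omega=1$ and given $\omega=-1$ are at total variation distance $o(1)$.*

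*Proof.* Draw independent counts $N_x\sim\mathrm{Poisson}(\lambda_x)$, and list each column $N_x$ times in uniformly random order. Given the MRP and the length of the list, the entries are independent with law $\pi$. The length is Poisson with mean at least $2n_0$, so it is at least $n$ with probability $1-o(1)$. On this event, generate the $n$ transitions from independent uniform layers and labels, using the $i$th entry whenever transition $i$ needs a column.

A column listed once reveals at most one of $\chi_x$ and $\chi_xz_x$, and either one alone is an independent fair sign. So the data can be simulated, without knowing $\omega$, from the pairs $(N_x,z_x\mathbf 1\{N_x\ge2\})$. These pairs are independent given $\omega$. Expanding $e^{-\lambda_x}$ and using (10), the distance between the two laws of one pair is

$$\sum_{i\ge2}\Big|\mathbb E\Big[z_xe^{-\lambda_x}\frac{\lambda_x^i}{i!}\,\Big|\,\omega\Big]\Big|\le\sum_{l\ge K+2}\frac{(2t_K)^l}{l!}\le\sum_{l\ge K+2}\Big(\frac{eK}{6l}\Big)^l\le2^{-K}.$$

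Summing over the columns gives at most $X2^{-K}\le1/p$. □

**Lower bound of Theorem 6(a).** Take $\phi_1=(1-\gamma)\gamma^j\tau\mathbf 1\{j\ge1\}$. Comparing $V$ with $\bar z\phi_1$ gives $e_{\mathcal F}^2\le(1-\gamma)^2/L$.

By Lemma 7, every estimate of $\omega$ has mean squared error at least $1-o(1)$. In particular, one cannot tell which of $\pm\phi_1$ is closer to $V$. By (11) and the triangle inequality, every estimate of $\bar z$ has mean squared error at least $(1-15\delta)^2-o(1)$. This bounds the error in the layers $j\ge1$.

In layer $0$, a column of type $0$ has $\pi_x\le1/X$, so it appears in the data with probability at most $n/X=o(1)$. If it does not appear, $\chi_x$ remains a fair sign given the data and all the other parameters. The mean squared error at its states is then at least $(1-\gamma)^2$. Using (11) again,

$$\mathbb E\|\hat V-V\|^2\ge(1-30\delta-o(1))\,\frac{(1-\gamma)^2}L\sum_{j<L}\gamma^{2j}.$$

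Let $\delta\to0$ and $L\to\infty$. □

**Lower bound of Theorem 5.** First take two states with rewards $\pm(1-\gamma)$ and $\nu$ uniform. Let both rows of $P$ equal $\mu=(\frac12+t,\frac12-t)$, so that $J=2\gamma t$. For $t=\pm c/\sqrt n$, the Kullback–Leibler divergence between the two laws of the data is $O(c^2)$. Le Cam's two-point argument, with $c$ a small constant, gives $\mathcal E^*\gtrsim n^{-1/2}$. This also settles the case of bounded $p$.

For large $p$, take the chain with decoys with $L=2$ and $\delta=1/30$, started at $(1,+1)$. This initial distribution is $4$-covered. Let $\beta=\min\{1/2,n_0/(8n)\}$. Multiply $\mu$ and $\nu$ by $\beta$, and put the remaining mass of both on a new absorbing state with zero reward. Coverage is unchanged, and $J=\beta\gamma(1-\gamma)\bar z$.

By Markov's inequality, at most $n_0$ transitions fall in the original chain with probability at least $7/8$. By Lemma 7, the sign of any estimate differs from $\omega$ with probability at least $7/16-o(1)$. By (11), its error is then at least $\beta\gamma(1-\gamma)/2$, except on an event of probability $o(1)$. Hence $\mathcal E^*\gtrsim\min\{1,p/(n\ln p)\}$. □

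## 6. Conclusion

We have determined how the accuracy of policy evaluation depends on the number of features when samples are scarce and sparsity is at best approximate. A polynomial dependence on $p$ is intrinsic, even on-policy and with orthonormal features. With a known sampling distribution, each threshold $p^{1-1/h}$ makes one more Bellman backup available, and Stitched TD attains the resulting limits by convex programming. With an unknown one, the classical on-policy factor cannot be improved below $p/\ln p$ samples. In the tabular case it disappears above that threshold.

Several questions remain. The off-policy factor is determined only up to a constant depending on $C$, and we have not optimized the dependence of Theorem 5 on the horizon. When $\mu$ is unknown and there are many more states than features, our lower bounds still apply, but we do not know whether $n\gg p/\ln p$ suffices. Finally, the analysis uses independent transitions, and it would be natural to extend it to data made of short trajectories.
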